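# Scheduling coupled-tasks with compatibility constraints faster than enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a bounded-error randomized algorithm that minimizes the makespan of $n$ coupled-tasks on one processor in time $2^{O(n\sqrt{\log n}\,(\log\log n)^4)}$, times a polynomial in the input length. The compatibility graph is arbitrary, and the lengths are arbitrary integers written in binary. Enumerating the orders of the sub-tasks takes time $2^{\Theta(n\log n)}$. We also tie the exponent to 3-SAT: for $0\le\gamma\le1$, a bound $2^{O(n\log^\gamma n)}$, even for complete compatibility graphs, gives the bound $2^{O(m/\log^{1-\gamma}m)}$ for formulas with $m$ clauses.

**Keywords:** coupled-task, compatibility graph, exact algorithm, complexity.

## 1. Introduction, motivation and model

A radar that waits for an echo can serve other targets in the meantime, provided that the signals do not interfere. Shapiro (1980) modelled one acquisition by a *coupled-task* $(a_i,L_i,b_i)$: two sub-tasks of lengths $a_i,b_i\ge1$, separated by an idle time of exactly $L_i\ge0$. Sub-tasks run on one processor without preemption. Interference is described by a *compatibility graph* $G_c$ (Simonin et al. 2011): the time spans of two tasks may overlap only if the tasks are adjacent in $G_c$. In the notation of Graham et al. (1979), the problem is $1|a_i,L_i,b_i,G_c|C_{max}$. Many special cases are $\mathcal{NP}$-hard; see Darties et al. (2017) and Khatami et al. (2020).

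Giroudeau et al. (2017) considered the time needed to solve it exactly. They excluded subexponential algorithms for three special cases under the Exponential-Time Hypothesis ($\mathcal{ETH}$). For the general problem, we know of no published upper bound better than $2^{O(n\log n)}$, obtained by solving a longest path problem for each order of the sub-tasks. Dynamic programming over subsets does not apply directly, since a partial schedule must remember the starting date of every unfinished task.

We reduce the exponent from $n\log n$ to $n(\log n)^{1/2+o(1)}$ for all instances (Theorem 1 and Corollary 1). The algorithm is randomized and uses exponential space. Theorem 2 shows that any smaller power of $\log n$ would carry over to 3-SAT. We leave the existence of a $2^{O(n)}$ algorithm open.

Together, the two theorems contradict the randomized form of $\mathcal{ETH}$. **That consequence is not claimed as new.** A refutation of the counting version, which would also refute $\mathcal{ETH}$, is announced in arXiv:2612.34699. From a theorem reported by OpenAI, Molter (2026) obtains a $2^{o(k\log k)}$ algorithm for $k\times k$ Clique with $o(k\sqrt{\log k})$ constrained pairs of rows. These announcements prompted Lemma 1, and the credit for a $\sqrt{\log}$ saving on sparse constraints is theirs. We have not seen their proofs, which may use the same argument, and we do not rely on their results.

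A schedule is not a sparse system of small constraints: there may be $\Theta(n^2)$ incompatibilities, and a single starting date may have exponentially many candidate values. Our main contribution is to overcome both obstacles while losing only powers of $\log\log n$ in the exponent.

Logarithms are in base 2, and $O^*$ hides a polynomial in the input length. Size parameters are assumed to exceed a suitable constant.

## 2. Algorithms and complexity results

A *network* is a loopless directed multigraph whose arcs, called *wires*, carry one bit each. Every vertex $u$ has a function $F_u$ of the bits on its wires, with values in a field $\mathbb F$ of characteristic 2. The *value* of the network is the sum of $\prod_uF_u$ over all assignments of the wires.

**Lemma 1.** *For a network with at most $B$ wires, put*
$$\mu=\frac{B}{\sqrt{\log B}}+\sum_{u:\ \deg u>0}\frac{\deg u}{\sqrt{\log(2B/\deg u)}}.$$
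*Its value can be computed without error in an expected number $2^{O(\mu(\log\log B)^2)}$ of steps, where a field operation or an evaluation of some $F_u$ counts as one step.*

*Proof.* We write the value as a short sum in which every term almost factorizes over a partition of the vertices. Different terms use different partitions.

**Classes.** Let $\tau=\lceil\log\log B\rceil$. The *depth* of a wire $uv$ is $\log(B/\max(\deg u,\deg v))$. Let $d$ range over the powers of two in $[2\tau,(\log B)/12]$, and call the largest one $d_+$. *Class* $d$ consists of the wires with depth in $[12d,24d)$; let $B_d$ be their number. The definition of $\mu$ gives $\sum_dB_d/\sqrt d=O(\mu)$. Wires in no class have depth $O(\tau)$, so there are $O(\mu\sqrt\tau)$ of them. We enumerate their bits and regard them as fixed.

Give each vertex an independent uniform position in $\mathbb F_2^{d_+}$. Fix a class $d$, a set $D$ of $d$ coordinates, and $a,b\in\mathbb F_2^D$. The number of wires of this class whose tail and head project to $a$ and $b$ has mean $B_d4^{-d}$. Moving a vertex $u$ changes it by at most the degree $k_u$ of $u$ in the class, and $\sum_uk_u^2\le2B^22^{-12d}$.

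By the inequality of McDiarmid (1989), an excess $\eta$ over the mean has probability at most $\exp(-2\eta^2/\sum_uk_u^2)$. For $\eta=B2^{-4d}$ this is at most $\exp(-\log^8B)$. There are at most $B$ choices of $(d,D,a,b)$. We may therefore redraw the positions until every such number is at most
$$q_d=\lfloor B_d4^{-d}+B2^{-4d}\rfloor .$$
Put $B'_d=4^dq_d$. Then $\sum_dB'_d\le2B$ and $\sum_dB'_d/\sqrt d=O(\mu)$.

**A matrix with minors of low degree.** Fix $d$ and $D$. The group algebra $\mathbb F[\mathbb F_2^D]$ has the basis $([a])_a$, with $[a][b]=[a+b]$. Put $Y_i=[0]+[e_i]$ for $i\in D$. Then $Y_i^2=0$, and the products $Y^A=\prod_{i\in A}Y_i$, $A\subseteq D$, form a second basis.

For $s\in\mathbb F_2^D$, let $P_s(z)$ be the matrix, in the first basis, of multiplication by
$$\prod_{i:\,s_i=1}(1+z_iY_i)=\prod_{i:\,s_i=1}\bigl((1+z_i)[0]+z_i[e_i]\bigr).$$
Let $P$ be block diagonal with $q_d$ copies of each $P_s$. Its order is $B'_d$. To the $k$-th wire of class $d$ from $a$ to $b$, assign column $a$ and row $b$ of the $k$-th copy of $P_{a+b}$. Distinct wires get distinct rows and distinct columns. This defines a submatrix $M_{d,D}$ of $P$, indexed by the wires, with three properties.

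1. $M_{d,D}(1,\dots,1)$ is the identity matrix.
2. If the head of $e$ and the tail of $e'$ differ in a coordinate $i\in D$, then $z_i$ divides the entry $(e,e')$.
3. Every minor has total degree at most $B'_d\sqrt d/2$.

The first two follow from the displayed product. For the third, write $P$ in the second basis. Its entry from $Y^A$ to $Y^{A'}$ is zero or a monomial of degree $|A'|-|A|$. A nonzero minor therefore has degree
$$\sum_{\text{its rows}}\Bigl(|A'|-\frac d2\Bigr)-\sum_{\text{its columns}}\Bigl(|A|-\frac d2\Bigr)\le\sum_{\text{all basis vectors}}\Bigl||A|-\frac d2\Bigr|\le\frac{B'_d\sqrt d}2,$$
because $|A|$ has variance $d/4$. The change of basis does not involve $z$, so the Cauchy–Binet formula transfers this bound to the first basis.

**Expansion.** Give each wire one bit at its tail and another at its head. Within class $d$, let $I$ and $J$ be the sets of wires with tail bit 1 and head bit 1, respectively. We agree that a non-square determinant is zero. By property 1,
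$$\mathbf 1[I=J]=\sum_\alpha[z^\alpha]\det M_{d,D}[J,I],$$
where $[z^\alpha]$ extracts a coefficient. By property 3, we may restrict the sum to $\sum_i\alpha_i\le B'_d\sqrt d/2$.

Apply this identity first to class $d_+$, with all coordinates. In the term indexed by $\alpha$, keep the $d/2$ coordinates with the smallest exponents; each satisfies $\alpha_i\le B'_d/\sqrt d$. Within that term, expand class $d/2$ using the kept coordinates and fresh variables, and continue in this way. At least $\tau$ coordinates survive the last class. Let $T$ consist of $\tau$ of them.

We obtain $2^{O(\log^2B)}$ terms. Each is the coefficient of a prescribed monomial in
$$\sum_{I,J}\det M[J,I]\prod_uF_u,\tag{1}$$
where $M$ is the direct sum of the matrices used, and $I,J$ now range over sets of wires from all classes. In the variables belonging to coordinates of $T$, this monomial has total degree at most $\kappa=\tau\sum_dB'_d/\sqrt d=O(\tau\mu)$.

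**Evaluation of a term.** Divide the vertices into $2^\tau$ *cells* according to their coordinates in $T$. A cell contains at most $2\sum_dB'_d/2^\tau=O(B/\log B)$ wire ends. Write $M=M'+M''$, where $M'$ keeps the entries $(e,e')$ for which the head of $e$ and the tail of $e'$ are in the same cell. In characteristic 2,
$$\det M[J,I]=\sum_{I'\subseteq I,\ J'\subseteq J}\det M''[J',I']\,\det M'[J\setminus J',I\setminus I'].$$
By property 2, only pairs with $|I'|=|J'|\le\kappa$ affect the prescribed coefficient. Since $\mu\ge B/\sqrt{\log B}$, there are $2^{O(\tau^2\mu)}$ such pairs.

For a fixed pair, the minor of $M'$ is a product of one minor per cell. The corresponding part of (1) thus factorizes over the cells, and we compute each factor by enumerating the wire ends of its cell. Determinants take polynomially many ring operations (Berkowitz 1984). There are $O(\log B)$ variables and we may discard exponents above $B$, so a ring operation costs $2^{O(\log^2B)}$ steps. ∎

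We now use networks to solve systems of comparisons between large numbers. Let $n$ be a power of two and $\lambda=\log\log n$. Let $d_0$ be the largest power of two not exceeding $(\log n)/8$, and put $d_{j+1}=\lfloor d_j/2\rfloor$ until $d_r=0$. Define
$$g_j=2^{d_j},\qquad N_j=n(d_j+1).$$
Thus $g_0\le n^{1/8}$, $r=O(\lambda)$, $N_{j-1}\le2N_j$ and $\sum_jN_j=O(n\log n)$.

A *layered system* has $g_j$ *agents* on each level $j=0,\dots,r$. An agent $c$ on level $j$ has quota $\ell_c=N_j/g_j\le n$, and chooses a row $x_c$ from an explicit table $X_c$ with $2^{O(\ell_c)}$ rows. A *test* is an inequality $f(x_c)\le f'(x_{c'})$ between two agents on equal or adjacent levels, where $f,f'$ are tabulated integer functions. Each agent on level $j$ takes part in $O(n/g_j)$ tests.

**Lemma 2.** *Whether a layered system has a choice of rows passing all tests can be decided with bounded error in time $2^{O(n\sqrt{\log n}\,\lambda^4)}$, times a polynomial in the bit length of the integers.*

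*Proof.* The first step plays the role of the sparsification lemma of Impagliazzo et al. (2001). The second uses sparse parity checks, as in Gallager (1962). The third is an expansion in the spirit of Croot et al. (2017).

**From tests to equations on bits.** Fix a solution and two agents $c,c'$. After changing signs, all their tests read $f(x_c)\le f'(x_{c'})$. The following *search in $X_c$* starts with $Y=X_c$ and treats these tests in a fixed order. Let $\theta$ be the lower median of $f$ on $Y$.

- If $f(x_c)\le\theta\le f'(x_{c'})$, go to the next test, keeping $Y$.
- Otherwise both values lie strictly on the same side of $\theta$. Output a bit naming this side, keep only the rows of $Y$ strictly on it, and repeat.

Every output bit at least halves $Y$, and $x_c$ stays in $Y$. Let $\sigma(c,c')$ be the total number of output bits.

If the number of bits for each test is prescribed, either agent can *replay* the search from its own row. It obtains each bit by comparing its own value with $\theta$, and ends each test by checking its half of the two inequalities. It rejects if this check fails, if a bit is undefined, or if $Y$ becomes empty. When two replays succeed and output the same bits, they have used the same medians, so all the tests hold.

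Initially all agents are *free*. As long as some free agent $c'$ satisfies
$$\sum_{c\ne c'\text{ free}}\sigma(c,c')>\ell_{c'}\log n,$$
fix its row. For every other free agent $c$, replace $X_c$ by the final set $Y$ of the search, and delete the rows that fail a test with $c'$. The values $\sigma$ always refer to the current tables.

The sum $\sum_c\log|X_c|$ is initially $O(n\log n)$. Hence these searches output $O(n\log n)$ bits in all, and the quotas of the fixed agents add up to $O(n)$. When the process stops, select for each pair of free agents the shorter of its two searches. Each free agent $c$ is then involved in at most $\ell_c\log n$ bits.

The algorithm enumerates, within these bounds:

- the sequence of fixed agents and their rows, each taken from the current table;
- the search selected for each remaining pair;
- the number of bits for each test.

Each test is treated once, so the last item consists of $O(n\lambda)$ integers with sum $O(n\log^2n)$. There are $2^{O(n\lambda^2)}$ guesses in all. A guess determines the reduced tables through the replays of the fixed agents. We then delete the rows whose replays reject, and require the two replays of each remaining pair to agree bit by bit. The original system is solvable exactly when these equations are solvable for some guess.

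**Fewer equations.** Fix a guess. Let *group* $j$ contain the equations for which the larger of the two levels is $j$. It has at most $N_j\log n$ equations and involves only levels $j-1$ and $j$. Choose an integer $K=O(N_j)$, $K\ge N_j$, such that the set of violated equations in this group takes at most $2^K$ values as the rows vary.

Let $\delta=2\lceil2\lambda\rceil$. Throw each equation $\delta$ times, independently and uniformly, into $4K\delta$ *buckets*. Replace the equations in each bucket by their sum modulo 2. A set of $w$ violated equations goes unnoticed only if its $w\delta$ throws can be paired within buckets. For $1\le w\le K$, this has probability at most
$$\Bigl(\frac{w\delta}{4K\delta}\Bigr)^{w\delta/2}\le\Bigl(\frac{2^{-\delta}w}{K}\Bigr)^w.$$
There are at most $(eK\log n/w)^w$ such sets, so their total contribution is $O(\log^{-3}n)$.

For $w>K$, condition on all but $K\delta$ throws. These must produce a prescribed parity vector. Splitting them into two equal halves and applying the Cauchy–Schwarz inequality shows that no vector is more likely than zero, whose probability is at most $2^{-K\delta}$. Only $2^K$ sets can occur. Consequently, with probability $1-o(1)$, the replacement creates no new solution in any group.

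**From equations to networks.** The equation of a bucket $\beta$ reads $\sum_c\phi_{\beta,c}(x_c)=0$ over $\mathbb F_2$, where $c$ ranges over the agents involved. Call these pairs $(\beta,c)$ *incidences*. Draw an independent uniform $\xi_{c,x}$ from the field with $n$ elements for each row, and put
$$Z=\sum_{(x_c)}\ \prod_c\xi_{c,x_c}\prod_\beta\Bigl(1+\sum_c\phi_{\beta,c}(x_c)\Bigr).$$
As a polynomial in $\xi$, this has one monomial per solution and degree at most $2g_0$. Thus $Z=0$ if there is no solution. Otherwise $Z\ne0$ with probability at least $1-2g_0/n$, by the Schwartz–Zippel lemma.

Expanding the last product amounts to selecting at most one incidence per bucket. Group $j$ has at most $2\delta N_j\log n$ incidences. Distribute its buckets greedily among $g_0$ new vertices, so that each gets at most $2\delta N_j\log n/g_0+2g_0$ incidences.

Let $n_{bc}$ be the number of incidences between a new vertex $b$ and an agent $c$. We sum over all possible numbers $k_{bc}$ of selected incidences; there are $2^{O(n)}$ choices. For each choice, join $b$ to $c$ by $\lceil\log\binom{n_{bc}}{k_{bc}}\rceil\le n_{bc}$ wires encoding the selected set. Let $F_b$ be the indicator that no bucket is selected twice, and let
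$$F_c=\sum_{x\in X_c}\xi_{c,x}\prod_{(\beta,c)\text{ selected}}\phi_{\beta,c}(x).$$
Both functions vanish on invalid codes and can be evaluated in time $2^{O(n)}$. The values of these networks add up to $Z$.

At most $4K\delta$ incidences are selected in group $j$, so the group has at most
$$\log\binom{2\delta N_j\log n}{4K\delta}+O(g_0^2)=O(N_j\lambda^2)$$
wires. We can therefore take $B=\Theta(n\lambda^2\log n)$ in Lemma 1.

The agents on level $j$ have total degree $O(N_j\lambda^2)$, and each has degree at most $B\log^2n/g_j$. A level with $d_j\ge4\lambda$ thus contributes $O(n\sqrt{d_j}\,\lambda^2)$ to $\mu$. The other levels contribute $O(n\lambda^3)$ together. The new vertices have degree at most $B\log^2n/g_0$ and contribute $O(B/\sqrt{\log n})$. Hence $\mu=O(n\sqrt{\log n}\,\lambda^2)$, and Lemma 1 gives the stated time. A majority vote over $n^2$ runs for each guess makes the total error small. ∎

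The main theorem is stated for a model that contains coupled-tasks. A *timing problem* asks for dates $t_v$ of a set of events, subject to two kinds of constraints.

- A *lag* requires $t_u+w\le t_v$, where $w$ is an integer of either sign.
- Some disjoint pairs of events $(s,e)$, for which the lags imply $t_s<t_e$, are called *intervals*. A *conflict* between two intervals requires one of them to end no later than the other starts.

The *size* is the number of events and lags. Conflicts are arbitrary and are not counted.

**Theorem 1.** *The feasibility of a timing problem of size $n$ can be decided by a bounded-error randomized algorithm in time $O^*\bigl(2^{O(n\sqrt{\log n}\,(\log\log n)^4)}\bigr)$.*

*Proof.* We may assume that each event occurs in at most three lags, by replacing it with copies joined in a directed cycle of zero lags. We encode a solution by a permutation, and then verify the permutation with a layered system.

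**Certificates.** Form an alphabet with an *order letter* $\bar v$ and a *marker* $v$ for each event, and two letters of weights $w$ and $-w$ for each lag. Add blanks until the number of letters is a power of two, and call this number $n$ from now on. Order letters, markers and blanks have weight zero.

Consider a word that uses every letter once and begins with all the order letters. Define $t_v$ as the total weight before the marker $v$. The *comparisons* of the word are the lags, together with $t_u\le t_v$ whenever $\bar u$ immediately precedes $\bar v$. The word is *valid* if:

- (V1) all its comparisons hold;
- (V2) if $v$ is an endpoint of an interval in conflict with $(s,e)$, then $\bar s,\bar v,\bar e$ do not occur in this order.

A valid word gives feasible dates. Conversely, sort the events of a solution by date, with ends before starts in case of a tie. This order satisfies (V2), and its comparisons form a feasible system whose graph is connected. While the tight comparisons do not connect all events, translate one of their components until another comparison becomes tight.

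Now traverse a spanning tree of tight comparisons depth-first. After the order letters, write each marker at its first visit, and write the appropriate signed letter whenever a lag is traversed. Append the unused letters. This word reproduces the dates up to translation, so it is valid.

**Critical comparisons.** On level $j$, cut the word into $g_j$ equal *segments*, each represented by an agent. The *children* of a segment are the segments of level $j-1$ in it, or its positions if $j=0$. A comparison $t_u+w\le t_v$ goes *from* the segment of the marker $u$ *to* that of the marker $v$.

Let $C_0$ be the set of all comparisons. For each ordered pair of distinct level-$j$ segments joined by $C_j$, choose a member $t_{u^*}+w^*\le t_{v^*}$ of least slack between them. The chosen comparisons form $C_{j+1}$, so $|C_{j+1}|\le g_j^2$. Following Fredman (1976), we write the minimality of the slack as
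$$t_u-t_{u^*}+w-w^*\ \le\ t_v-t_{v^*}.\tag{2}$$
Each side depends on one segment only.

Suppose that on every level $j$ the inequalities (2) hold, and that the members of $C_j$ lying within one segment hold. Level $r$ has a single segment, so downward induction on $j$ gives (V1).

**Guesses.** Every comparison has an *owner* on level 0. The lags are distributed evenly in advance. The comparison of the order letters at positions $p,p+1$ belongs to the segment containing $p$. A comparison has *type* $(o,c,c')$ if its owner is $o$ and it goes from $c$ to $c'$ on level 0. We guess:

- the sets $C_1\supseteq\dots\supseteq C_r$ and the positions of their markers;
- the first letter of each level-0 segment;
- the number of comparisons of each type.

This takes $O(g_0^3\log n)=O(n)$ bits. We require each $C_{j+1}$ to consist of one comparison for each ordered pair of distinct segments joined by $C_j$; for $j=0$ these pairs are read from the guessed numbers. We also require each level-0 segment to occur in the types of $O(n/g_0)$ comparisons. This holds for a valid word, because each event occurs in at most five comparisons.

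**Level 0.** A row of an agent $c$ gives its sequence of letters. For each type in which $c$ occurs, it also gives a list of comparisons of the guessed length. This takes $O((n/g_0)\log n)=O(N_0/g_0)$ bits. We keep the row only if:

- its letters are distinct, agree with the guesses, and have order letters in exactly the required positions;
- the lists of the types owned by $c$ partition the comparisons owned by $c$;
- every marker which a list places in $c$ does occur in $c$;
- the listed comparisons with both markers in $c$ hold.

We require all copies of a list to be equal; an equality is expressed by two tests on integer encodings. For each entry of a list going between distinct segments, we add the test (2).

**Levels $j\ge1$.** Cut the word at the boundaries of the level-$(j-1)$ segments and just before each marker of $C_j$. This gives at most $3g_{j-1}^2$ *pieces*. A row assigns pairwise disjoint sets of letters, of the correct sizes, to the pieces of its segment. With $s=n/g_j$, the number of rows is at most
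$$\binom ns(3g_{j-1}^2)^s\le(3e\,g_jg_{j-1}^2)^s=2^{O(N_j/g_j)}.$$

The cuts of successive levels are nested. Each child can therefore compute the sets that its parent should assign to the pieces in that child, and we test their equality. These tests ensure that every set is the true content of its piece. At the root, they ensure that the word uses every letter once.

A row determines the differences of dates between the markers of $C_j$ in its segment. We delete the rows that violate a member of $C_j$ lying within the segment, and add the tests (2) for the other members.

**Conflicts.** Every agent knows which child contains each of its order letters. Take $s,v,e$ as in (V2). We delete a row if all of the following hold:

- the segment contains $\bar v$ and at least one of $\bar s,\bar e$;
- $\bar s$, if present, is in an earlier child than $\bar v$;
- $\bar e$, if present, is in a later child than $\bar v$.

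Under (V1), $\bar s$ precedes $\bar e$, so such a row witnesses a violation of (V2). Conversely, any violation is detected by the smallest segment that contains $\bar v$ and one of $\bar s,\bar e$.

An agent on level 0 has $O(n/g_0+g_0^2)$ tests, and any other agent has $O(g_0^2)$ tests. We have therefore built, in time $O^*(2^{O(n)})$, a family of $2^{O(n)}$ layered systems, one of which is solvable exactly when a valid word exists. We apply Lemma 2 to each, with a majority vote. ∎

**Corollary 1.** *For the following problems with arbitrary integer data, an optimal schedule can be found by a bounded-error randomized algorithm in time $O^*\bigl(2^{O(n\sqrt{\log n}\,(\log\log n)^4)}\bigr)$:*

1. *$1|a_i,L_i,b_i,G_c|C_{max}$ with $n$ coupled-tasks and any graph $G_c$;*
2. *non-preemptive makespan minimization for $n$ jobs with any conflict graph on unboundedly many machines;*
3. *non-preemptive makespan minimization in a job shop with $n$ operations, with minimum or exact delays between successive operations of a job, and any additional conflicts between operations.*

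*Proof.* For item 1, use three intervals per task: its two sub-tasks and its span. Lags fix their lengths and relative positions. All sub-tasks are in conflict with one another, and two spans are in conflict when their tasks are not adjacent in $G_c$. For items 2 and 3, use one interval per job or operation, lags for the lengths and delays, and conflicts between operations sharing a machine.

In each case, add an origin event and lags confining all dates to $[0,C]$. For a fixed order, the constraints are integer difference constraints, so integer dates suffice. Binary search gives the optimal $C$, and then the starting dates one at a time. This takes polynomially many calls to Theorem 1, each of size $O(n)$ and each repeated to reduce the error. ∎

**Theorem 2.** *Let $0\le\gamma\le1$. If $1|a_i,L_i,b_i,G_c=complete|C_{max}$, with lengths in binary, can be solved in time $O^*(2^{O(n\log^\gamma n)})$, then 3-SAT with $m$ clauses can be solved in time $2^{O(m/\log^{1-\gamma}m)}$. This holds both for deterministic and for bounded-error algorithms.*

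*Proof.* We reduce a formula to $2^{O(m/\log m)}$ instances, each with $O(m/\log m)$ tasks and polynomial input length. Grouping bits and guessing multiplicities are familiar from Socała (2014) and Cygan et al. (2017). The difficulty here is that a task carries only three numbers. Put $w=\lfloor(\log m)/70\rfloor$, $D=2^w$ and $K=D^{10}$, so that $K^7\le m$.

**Induced matchings.** We use a binary variant of a construction of Alon et al. (2011). Take two copies of $\{0,1\}^{10w}$, and join $x$ to $y$ when their Hamming distance is within $w/4$ of $5w$. By Chebyshev's inequality, this bipartite graph has at least $K^2/2$ edges when $w\ge80$.

A Hamming ball of radius $w/2$ has at most $2^{3w}$ points. We can thus colour the cube greedily with $2^{3w}$ colours so that distinct points of equal colour are more than $w/2$ apart. Classify the edges $xy$ by the colour of $x$ and the integer vector $x+y$. For distinct edges $xy,x'y'$ of one class,
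$$\operatorname{dist}(x,y')=\operatorname{dist}(x,y)-\operatorname{dist}(x,x')<5w-w/4.$$
Each class is therefore an induced matching. There are at most $2^{3w}3^{10w}\le K^2/D$ classes. Write $M(e)$ for the class of an edge $e$.

**Equations with few tables.** Give a bit to each occurrence of a variable and two slack bits to each clause. Require the literals and slack bits of each clause to add up to 3, and require $x+(1-x')=1$ for successive occurrences $x,x'$ of a variable. There are at most $4m$ equations, with left sides in $\{0,\dots,5\}$. Each involves at most five bits, and each bit occurs in at most three equations.

Assign at most $q=\lceil8m/K^2\rceil$ equations to each edge, and combine them as digits in base 6. Group the bits according to the set of edges in which they occur. Cut each group into *words* of $w$ bits, padding the last one. An edge meets at most $K^4$ groups, hence at most $s=\lceil5q/w\rceil+K^4$ words. After adding zero terms, its equation is
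$$\sum_{p=1}^sf_{e,p}(x_{e,p})=T_e.\tag{3}$$
Here the $x_{e,p}$ are words, and the $f_{e,p}:\{0,\dots,D-1\}\to\mathbb N$ are tables whose maxima add up to less than $6^q$.

Put $Q=D^s>K6^q$, and number the right vertices from 0 to $K-1$. For each matching $M$, define the shared tables $F_{M,p}=\sum_{ij\in M}Q^jf_{ij,p}$. For each left vertex $i$, use fresh words $y_{i,j,p}$ to write
$$\sum_{j\sim i}\sum_pF_{M(ij),p}(x_{ij,p})+\sum_{j\not\sim i}\sum_pQ^jD^{p-1}y_{i,j,p}=\sum_{j\sim i}Q^jT_{ij}+\sum_{j\not\sim i}Q^j(Q-1).\tag{4}$$

In the first sum, the coefficient of each $Q^j$ is less than $K6^q<Q$. If $j\sim i$, it is exactly the left side of (3) for $ij$, because the matchings are induced. If $j\not\sim i$, the fresh words add any number from 0 to $Q-1$. The total is then at most $2Q-2$, so the digit $Q-1$ is attainable and produces no carry. Hence (4) is solvable exactly when the formula is satisfiable.

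System (4) has $K^2s=O(m/w)$ terms, and its distinct tables have at most $2K^2s$ entries in all.

**Difference constraints.** For each table $f$ of (4), guess the multiset of arguments at which its terms evaluate it. There are $2^{O(m/w)}$ guesses. Keep those in which the sum of all resulting values equals the sum of all right sides.

Let $\Delta\ge1$ bound all entries and right sides, and put $H=3\Delta$. Introduce unknowns in $[0,\Delta]$ for the partial sums of each equation, the first fixed at 0 and the last at the right side. For a term with table $f$ between the partial sums $A^-$ and $A^+$, add an unknown $Z\in[0,DH]$ and require
$$Z-A^-\ge vH+f(v),\qquad A^+-Z\ge-v'H.$$
Over the terms with table $f$, the values $v$ must form the guessed multiset, and so must the values $v'$. For successive terms reading the same word, require $|Z-Z'|\le\Delta$.

A solution of (4) satisfies these constraints for its own multisets, with $Z=A^++vH$. Conversely, adding the two inequalities gives $v\le v'$. The multisets agree, so $v=v'$ in every term. Then $Z\in[vH,vH+\Delta]$, and all terms reading one word have the same $v$. Finally $A^+-A^-\ge f(v)$, so each left side of (4) is at most its right side. The condition on the guess forces equality.

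We now have $O(m/w)$ constraints of the form $X'-X\ge z$. They fall into classes $1,\dots,\Gamma$, within which the right sides may be permuted: two classes per table, and singletons for the other constraints. Choose a positive integer $S$ that bounds all $|z|$ and all ranges of unknowns, and put $U_c=3S(\Gamma+c)$.

**The tasks.** Form a sequence of *teeth*, each labelled by an unknown or by the constant 0. Start with a tooth labelled 0.

- For each unknown $X\in[l,h]$, append teeth $X,0$, preceded by nominal gaps $-l,h$.
- Then, for each constraint $X'-X\ge z$ of class $c$, append teeth $X,X',0$, preceded by nominal gaps $0,U_c,S$.

If every tooth is displaced by the value of its label, these gaps become $X-l,\ h-X$ and $X,\ U_c+X'-X,\ S-X'$. Call the middle gap of a constraint *central*.

Join successive teeth of equal label by a coupled-task, called a *link*. Each tooth is itself a coupled-task. Its idle time exactly holds the second sub-task of its incoming link followed by the first sub-task of its outgoing link, when these exist. Teeth and links form the *frame*. Give the frame sub-tasks distinct lengths $2^iW$, $i\ge1$, where $W$ exceeds the sum of the absolute nominal gaps. The idle times of the links and the deadline are obtained by adding up lengths and nominal gaps.

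For each right side $z$ of class $c$, add a *filler* $(2,1,U_c+z-3)$. No sub-task fits into its idle time, so it acts as a block of length $U_c+z$. A solution of the constraints gives a schedule meeting the deadline, with one filler in each central gap.

Conversely, consider any schedule meeting the deadline. The frame leaves less than $W$ time units free. Inside the idle time of a frame task, the actual and the intended total lengths of frame sub-tasks thus both differ from that idle time by less than $W$. They are multiples of $2W$, hence equal. By uniqueness of binary expansion, the idle time contains exactly the intended frame sub-tasks.

Rank the frame sub-tasks by date. The two sub-tasks of a frame task then have the intended difference of ranks. If two frame tasks are meant to cross as $a_i,a_j,b_i,b_j$, they do so, and the frame sub-tasks between $a_j$ and $b_i$ are those lying in both idle times. That difference of ranks is also as intended.

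These crossings connect the whole frame: every tooth crosses its links, and the first link of each unknown crosses a link of label 0. So the frame appears in the intended order. Each tooth is then a contiguous block, and the links give equal displacements to teeth of equal label. The deadline gives displacement zero to label 0, and the non-negativity of the gaps puts each unknown in its range.

Non-central gaps now have length at most $S$ and hold no filler. Central gaps and fillers of class $c$ have lengths in $[U_c-S,U_c+S]$. A central gap therefore holds at most one filler, and none of a higher class. Each class has as many fillers as central gaps, so every central gap holds one filler of its own class. The displacements thus solve the constraints.

Each instance has $O(m/w)$ tasks and numbers of polynomially many bits. Solving all of them, with error reduction if needed, takes time $2^{O(m/\log m)}\cdot2^{O(m/\log^{1-\gamma}m)}$. ∎
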